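\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wb}{\overline{W}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tG}{\widetilde{G}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Community Exponent: The Regularization Threshold\\
of Kernel CCA for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel canonical correlation analysis (CCA) searches for the most correlated
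pair of functions of two views. A ridge penalty $\lambda$ keeps it from finding
correlations that exist only in the $n$ observations. The classical consistency
theorem asks for $\lambda\gg n^{-1/3}$, and operator concentration inequalities
relax this to $n\lambda\gg\log(1/\lambda)$, whatever the distribution. We
determine how large $n\lambda$ must be for each joint distribution. The answer
is a quantity $\Gamma_\lambda$, the \emph{community exponent}, which compares
the number of disjoint events shared by the two views with the strength of the
sharing. Up to absolute constants, $\Gamma_\lambda$ is the necessary and
sufficient threshold for kernel CCA to generalize with all bounded kernels and
all penalties at least $\lambda$. Above the threshold the error is at most
$\sqrt{\Gamma_\lambda/(n\lambda)}$, up to logarithms of this ratio. No
compactness, density or eigenvalue assumption is made. For correlated Gaussian
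or binary views, the threshold depends on neither the dimension nor $\lambda$.
We also obtain the exact consistency threshold for every decay of the canonical
correlations that is slower than polynomial.
\end{abstract}

\section{Introduction}

Finding what two views of the same data have in common is an old task in
statistics and machine learning \citep{hotelling}. Ridge and kernel versions of
CCA are used to measure dependence \citep{bachjordan} and to compare learned
representations \citep{kornblith}. They cannot work without regularization:
when both Gram matrices are invertible, unpenalized kernel CCA reports a
correlation of one on every data set. A basic question is therefore how small
the penalty $\lambda$ may be at sample size $n$.

\citet{fbg} proved consistency, under a compactness assumption, when
$\lambda\to0$ and $n^{1/3}\lambda\to\infty$. This condition is still the one
quoted \citep{karakasis}, but it is only sufficient. For bounded kernels,
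operator Bernstein inequalities \citep{tropp,minsker} reach
$n\lambda\gg\log(1/\lambda)$. The theory of sparse random graphs shows that,
for a particular kernel and certain distributions, even this logarithm is
unnecessary \citep{feige,llv}. These results leave open which distributions
need the logarithm, and what takes its place for the others.

A full answer should apply to every joint distribution and every bounded
kernel. It should hold at finite sample sizes. It should also come with a lower
bound for the same distribution, rather than for the worst member of a class.
We give such an answer in terms of the community exponent $\Gamma_\lambda$, and
establish the following.
\begin{enumerate}
\item When $n\lambda$ is a large multiple of $\Gamma_\lambda$, the empirical and
population covariances are close for all pairs of functions that kernel CCA may
select. The reported correlation then barely exceeds the true maximal
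correlation, if at all.
\item Every distribution has kernels and a penalty $\lambda'\ge\lambda$ for
which kernel CCA reports a correlation near one, and has error near one,
whenever $1\le n\lambda'\le c\,\Gamma_\lambda$.
\item Hypercontractivity bounds $\Gamma_\lambda$ by a constant. This gives
dimension-free guarantees for Gaussian and binary noise, even when the joint
law is singular with respect to the product of its marginals.
\item When the canonical correlations decay more slowly than any power, we find
the exact condition for consistency. It ranges over the scales between
$\lambda=1/n$ and $\lambda=(\log n)/n$.
\end{enumerate}

Section~\ref{sec:setup} defines $\Gamma_\lambda$, and Section~\ref{sec:prop}
develops its properties. Section~\ref{sec:est} discusses earlier bounds and
states the main results. Section~\ref{sec:ex} contains examples. All proofs are
collected in Appendix~\ref{sec:proofs}.

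\section{Problem setup}\label{sec:setup}

Let $Z=(X,Y)$ take values in a product $\mathcal X\times\mathcal Y$ of standard
Borel spaces, with law $P$ and marginals $P_X,P_Y$. Let $Z_1,\dots,Z_n$ be
independent copies, with empirical measure $P_n$, empirical variance $\Var_n$
and empirical covariance $\Cov_n$. We write $Qh$ for the integral of $h$ under a
measure $Q$. The letters $C,c$ denote positive absolute constants that may
change from line to line.

By a \emph{kernel} we mean a measurable positive semidefinite kernel $K$ with
$K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS). Let
$K_X,K_Y$ be kernels with RKHSs $\Hil_X,\Hil_Y$, and let $\lambda\in(0,1]$.
Kernel CCA optimizes over
\[
\mathcal B_X=\{f\in\Hil_X:\Var_n f+\lambda\|f\|^2\le1\}
\]
and the analogous set $\mathcal B_Y$. Its reported correlation and its uniform
error are
\[
\hat\rho_{n,\lambda}=\sup_{f\in\mathcal B_X,\,g\in\mathcal B_Y}\Cov_n(f,g),
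\qquad
\Delta_{n,\lambda}=\sup_{f\in\mathcal B_X,\,g\in\mathcal B_Y}
|\Cov_n(f,g)-\Cov(f,g)|.
\]

Let $T:L^2_0(P_X)\to L^2_0(P_Y)$ be the conditional expectation operator between
the spaces of centered square-integrable functions. Its norm $\rho_1$ is the
maximal correlation. When $T$ is compact, its singular values
$\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations of $P$.

Let $\iota_Xf=f-P_Xf$ map $\Hil_X$ into $L^2_0(P_X)$. The covariance operator is
$\Sigma_X=\iota_X^*\iota_X$, and we write the polar decomposition as
$\iota_X=U_X\Sigma_X^{1/2}$. With the same notation for $Y$, the normalized
cross-covariance operator and its estimator are
\[
V=U_Y^*TU_X,\qquad
\hat V=(\hat\Sigma_Y+\lambda I)^{-1/2}\,\hat\Sigma_{YX}\,
(\hat\Sigma_X+\lambda I)^{-1/2},
\]
where hats denote empirical covariance and cross-covariance operators. Thus
$\hat\rho_{n,\lambda}=\|\hat V\|$. We call kernel CCA \emph{consistent} if
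$\|\hat V-V\|\to0$ in probability. This is the operator-norm convergence on
which the results of \citet{fbg} rest.

\begin{definition}
Let $p>0$ and $\theta\in(0,1]$. A \emph{$(k,p,\theta)$-packing} of $P$ consists
of disjoint measurable sets $A_1,\dots,A_k\subset\mathcal X$ and disjoint
measurable sets $B_1,\dots,B_k\subset\mathcal Y$ such that, for every $l$,
\[
P_X(A_l)\le p,\qquad P_Y(B_l)\le p,\qquad P(A_l\times B_l)\ge\theta p.
\]
Its \emph{exponent} is $\log k/\log(e/\theta)$. The \emph{community exponent}
$\Gamma_\lambda=\Gamma_\lambda(P)$ is the larger of $1$ and the supremum of the
exponents of all packings with $p\ge\lambda$.
\end{definition}

Each pair $(A_l,B_l)$ is a community of size $p$ and strength $\theta$. The
definition involves no kernel, and $\Gamma_\lambda$ is nonincreasing in
$\lambda$.

\section{Properties of $\Gamma_\lambda$}\label{sec:prop}

We first compare $\Gamma_\lambda$ with familiar measures of dependence. For a
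sequence $r=(r_l)$ in $[0,1]$, put
\[
\Theta_N(r)=\max\Big\{2,\ \max_{1\le l\le N}\frac{\log l}{\log(e/r_l)}\Big\},
\]
where a term with $r_l=0$ counts as zero.

\begin{proposition}\label{prop:bounds}
The community exponent has the following properties.
\begin{enumerate}
\item (Range) $1\le\Gamma_\lambda\le\max\{1,\log(1/\lambda)\}$.
\item (Data processing) Replacing $(X,Y)$ by $(\phi(X),\psi(Y))$, for measurable
maps $\phi,\psi$, does not increase $\Gamma_\lambda$.
\item (Hypercontractivity) If $\alpha\in[0,1)$ and
$P(A\times B)\le(P_X(A)P_Y(B))^{1/(1+\alpha)}$ for all $A,B$, then
$\Gamma_\lambda\le2/(1-\alpha)$.
\item (Spectral decay) If $T$ is compact, then
$\Gamma_\lambda\le3\Theta_N(\rho)$ for every integer $N\ge1/\lambda$.
\end{enumerate}
\end{proposition}

See Section~\ref{pf:bounds} for the proof. The next lemma turns a bound on
packings into a structural statement. It ranks the points of each view so that
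strong communities occur only among points of small rank. From now on,
$p_j=2^j\lambda$ for $j\ge0$, and $\Lambda=5\Gamma_\lambda$.

\begin{lemma}\label{lem:rank}
There is a measurable $R_X:\mathcal X\to(0,1]$ with $P_X(R_X\le t)\le t$ for all
$t>0$, and an analogous $R_Y$, with the following property. Define
\[
W^X_j(x)=1+\frac1\Lambda\log_+\frac{R_X(x)}{p_j},\qquad
\Wb_j(x,y)=\max\{W^X_j(x),W^Y_j(y)\},
\]
where $W^Y_j$ is defined in the same way from $R_Y$. If $L\ge1$, $v\ge0$ and
$P_X(A),P_Y(B)\le Lp_j$, then
\begin{equation}\label{eq:rank}
P\big((A\times B)\cap\{\Wb_j\ge v\}\big)\le CL^2p_je^{-v}.
\end{equation}
\end{lemma}

Section~\ref{pf:rank} proves this by a maximal packing argument.

\section{Statistical estimation of the cross-covariance}\label{sec:est}

We now show that $\Gamma_\lambda$ determines when the empirical covariance can
be trusted on $\mathcal B_X\times\mathcal B_Y$.

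\subsection{Relation to other concentration bounds}

The standard approach whitens the features by the population covariances and
applies an operator Bernstein inequality \citep{tropp,minsker}. With probability
$1-\delta$ it gives
$\Delta_{n,\lambda}\le C\sqrt{\log(e/(\lambda\delta))/(n\lambda)}$, once this
quantity is small. The argument needs $\hat\Sigma_X+\lambda I$ to approximate
$\Sigma_X+\lambda I$ multiplicatively. That approximation can fail when
$n\lambda\ll\log(1/\lambda)$, even for independent views: among $1/\lambda$
equally likely symbols, some are never observed. Dimension-free covariance bounds
such as those of \citet{zhivotovskiy} assume an equivalence of moments that
bounded kernels need not satisfy. The rates of \citet{fanlian} for kernel CCA
also require further regularity assumptions.

With the kernel $\one\{x=x'\}$ on a countable set, the sample is a bipartite
multigraph and $\hat V$ is a centered, regularized and normalized adjacency
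matrix. The closest earlier result is in this graph setting.
\citet[Theorem~1.2]{llv} show that the regularized Laplacian of an $N$-vertex
graph with independent edges concentrates at rate $d^{-1/2}$, when the
regularization is of order $d=N\max_{ij}p_{ij}$. For Gaussian matrices with
independent entries, \citet{lvy} determine exactly what replaces the dimensional
logarithm. General kernels provide neither vertices nor independent entries.

Our proof follows the division into light and heavy pairs due to Kahn and
Szemer\'edi \citep{fks,feige}. In place of vertex sets it uses sets encoded by a
few observations, as in sample compression \citep{lw}. The encodings are built by
a weighted, integer-valued version of the interpolation method of
\citet{vanhandel}, which is related to the ellipsoid theorem of
\citet{talagrand}. We also use the ghost sample of \citet{vc}.

\subsection{Finite sample convergence rate of $\Delta_{n,\lambda}$}

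For $n\lambda\ge1$ and $\delta\in(0,1)$, put
\[
u=\frac{\Gamma_\lambda+\log(n\lambda/\delta)}{n\lambda}.
\]
To accommodate centering, let $\|\cdot\|_+$ be the RKHS norm of the kernel
$K_X^+=(K_X+1)/2$. Let $\mathcal F_X$ be the set of $F$ with $P_nF^2\le1$ and
$\|F\|_+\le2\lambda^{-1/2}$, and define $\mathcal F_Y$ likewise. Second moments
need not concentrate on these sets. The main technical step is that they do
concentrate after a clipping that hardly changes cross moments.

\begin{proposition}\label{prop:clip}
Suppose $n\lambda\ge1$ and $u\le c$, and let $\eps=C\sqrt u\log^2(1/u)$. With
probability at least $1-\delta$, for all $F\in\mathcal F_X$ and
$G\in\mathcal F_Y$ there are measurable $\tF$ on $\mathcal X$ and $\tG$ on
$\mathcal Y$, with $|\tF|\le|F|$ and $|\tG|\le|G|$, such that
\begin{gather}
(P_n+P)|FG-\tF\tG|\le\eps,\qquad P|F-\tF|+P|G-\tG|\le\eps,\label{eq:clipa}\\
|(P_n-P)(\phi\psi)|\le\eps\quad\text{for all }\phi,\psi\in\{\tF,\tG\}.
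\label{eq:clipb}
\end{gather}
\end{proposition}

This is proved in Section~\ref{pf:clip}. From it, Section~\ref{pf:upper} derives
the upper bound.

\begin{theorem}\label{thm:upper}
For every $P$ and every pair of kernels, if $n\lambda\ge1$ and $u\le c$, then with
probability at least $1-\delta$,
\[
\Delta_{n,\lambda}\le C\sqrt u\log^2(1/u)
\qquad\text{and}\qquad
\hat\rho_{n,\lambda}\le\rho_1+C\sqrt u\log^2(1/u).
\]
\end{theorem}

The sample size enters only through $n\lambda$. If $\Gamma_\lambda$ stays bounded,
a large constant value of $n\lambda$ therefore keeps the error small as
$n\to\infty$.

\subsection{Necessity of the threshold $\Gamma_\lambda$}

Every packing with a large exponent produces a spurious correlation.

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there is $c_\eta\in(0,1)$ such that the following holds.
Let $P$ have a $(k,p,\theta)$-packing with exponent $\gamma$, and let the kernels
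be such that all $\one_{A_l}$ and $\one_{B_l}$ have RKHS norm at most one. If
$1\le np\le c_\eta\gamma$, then with probability at least $1-\eta$,
\[
\Delta_{n,p}\ge1-\eta\qquad\text{and}\qquad\hat\rho_{n,p}\ge1-\eta.
\]
\end{theorem}

Such kernels always exist: take $K_X(x,x')=\sum_l\one_{A_l}(x)\one_{A_l}(x')$,
and similarly $K_Y$. The two theorems combine into a characterization that holds
distribution by distribution.

\begin{corollary}\label{cor:char}
Let $\tau^*(P,\lambda)$ be the infimum of the numbers $t\ge1$ such that
$\Pr(\Delta_{n,\lambda'}>1/2)\le1/2$ for all kernels, all
$\lambda'\in[\lambda,1]$ and all $n\ge t/\lambda'$. Then, for every $P$ and
$\lambda$,
\[
c\,\Gamma_\lambda(P)\le\tau^*(P,\lambda)\le C\,\Gamma_\lambda(P).
\]
If $\rho_1<1$, the same holds with the event
$\{\hat\rho_{n,\lambda'}>(1+\rho_1)/2\}$ in place of
$\{\Delta_{n,\lambda'}>1/2\}$, with constants depending only on $\rho_1$.
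\end{corollary}

Both proofs are in Section~\ref{pf:lower}. In particular, the logarithm in the
Bernstein threshold can be replaced by a constant for a given $P$ if and only if
$\sup_\lambda\Gamma_\lambda(P)<\infty$.

\subsection{Consistency of $\hat V$}

We return to the asymptotic question, with a fixed distribution, fixed kernels
and penalties $\lambda_n\to0$.

\begin{theorem}\label{thm:cons}
If $T$ is compact, $\lambda_n\to0$ and $n\lambda_n/\Gamma_{\lambda_n}\to\infty$,
then kernel CCA is consistent for every pair of kernels.
\end{theorem}

When the canonical correlations decay polynomially, $\Theta_n(\rho)$ is bounded
and the last condition reduces to $n\lambda_n\to\infty$. Slower decay requires
more, by an amount that we can identify exactly.

\begin{corollary}\label{cor:profile}
Let $\lambda_n\to0$.
\begin{enumerate}
\item Let $1\ge r_1\ge r_2\ge\cdots>0$ satisfy $r_l\to0$ and
$\Theta_n(r)\to\infty$. Kernel CCA is consistent for all kernels and all $P$ with
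$T$ compact and $\rho_l\le r_l$ for every $l$ if and only if
$n\lambda_n/\Theta_n(r)\to\infty$.
\item Kernel CCA is consistent for all kernels and all $P$ with $T$ compact if and
only if $\liminf_n n\lambda_n/\log n>0$.
\end{enumerate}
\end{corollary}

Sections~\ref{pf:cons} and~\ref{pf:profile} contain the proofs. For
$r_l=\exp(-(\log l)^b)$ with $0<b<1$, the critical size of $n\lambda_n$ is
$(\log n)^{1-b}$. For $r_l=1/\log(el)$ it is $\log n/\log\log n$.

\section{Examples}\label{sec:ex}

\subsection{Views that need no logarithm}

Suppose $X$ and $Y$ are standard Gaussian vectors, or uniform sign vectors, whose
coordinate pairs are independent with correlation $\alpha\in[0,1)$. The
two-function hypercontractive inequality
\[
\E f(X)g(Y)\le\|f\|_{L^{1+\alpha}}\|g\|_{L^{1+\alpha}}
\]
holds in every dimension \citep{nelson,odonnell}, so
$\Gamma_\lambda\le2/(1-\alpha)$. Hence $n\lambda\ge C_\eps/(1-\alpha)$ suffices
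for error $\eps$ with probability $1-\eps$, with any kernels on any fixed
representations of the two views. The inequality extends to infinitely many
coordinates by martingale convergence. In that case, if $\alpha>0$, the operator
$T$ is not compact and $P$ is singular with respect to $P_X\otimes P_Y$.

\subsection{Views that need the logarithm}

Let $X$ be uniform on $[0,1]$. Let $Y=X$ with probability $\theta$, and otherwise
let $Y$ be an independent copy. Then $\rho_1=\theta$, and intervals of length
$\lambda$ show that
$\Gamma_\lambda\ge\log\lfloor1/\lambda\rfloor/\log(e/\theta)$. A small maximal
correlation alone therefore does not remove the logarithm.

Next, let $X=Y$ be uniform on a large number $k$ of symbols. Use the kernel
$\one\{x=x'\}$ and $\lambda=1/k$, so that $\Gamma_\lambda=\log k$. For
$n\lambda\ge\log k$, the largest symbol count typically exceeds its mean by order
$\sqrt{n\lambda\log k}$ \citep{raab}. The indicator of that symbol gives
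$\Delta_{n,\lambda}\ge c\sqrt{\Gamma_\lambda/(n\lambda)}$. Thus the square root in
Theorem~\ref{thm:upper} cannot be improved in general.

\section{Conclusion and future work}

The regularization that kernel CCA needs is determined, for each distribution, by
its packings of communities. Three questions remain. We do not know whether the
logarithmic factors in the rate of Theorem~\ref{thm:upper} are necessary.
Corollary~\ref{cor:char} concerns all kernels and all penalties above $\lambda$,
and the threshold for one kernel or one penalty may be smaller. Finally, we have
not addressed how to estimate $\Gamma_\lambda$ from data.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{pf:bounds}

The rectangles of a packing are disjoint, so
\begin{equation}\label{eq:volume}
k\theta p\le1.
\end{equation}
For $p\ge\lambda$ this gives $\log k\le\log(1/\lambda)+\log(1/\theta)$, which
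proves part~1. Part~2 holds because preimages of a packing form a packing.

In part~3 we have $\theta p\le p^{2/(1+\alpha)}$, so
$1/p\le\theta^{-(1+\alpha)/(1-\alpha)}$. Then \eqref{eq:volume} gives
$k\le\theta^{-2/(1-\alpha)}$.

For part~4, write $\Theta=\Theta_N(\rho)$, so that $\rho_l\le el^{-1/\Theta}$ for
$l\le N$. The normalized indicators of the $A_l$ are orthonormal, as are those of
the $B_l$. The uncentered conditional expectation operator has singular values
$1,\rho_1,\rho_2,\dots$. If $k\le N$, Ky Fan's inequality gives
\[
k\theta\le\sum_{l=1}^k\frac{P(A_l\times B_l)}{\sqrt{P_X(A_l)P_Y(B_l)}}
\le1+\sum_{l<k}\rho_l\le1+2ek^{1-1/\Theta}\le e^2k^{1-1/\Theta}.
\]
Hence $\log k\le2\Theta\log(e/\theta)$. If $k>N$, apply this to $N$ of the
communities and use $k\le N/\theta$, which follows from \eqref{eq:volume}. In
both cases the exponent is at most $2\Theta+1\le3\Theta$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{pf:rank}

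Write $\Gamma=\Gamma_\lambda$. For integers $i\ge0$ and $m\ge1$, take a
$(k,p_i,e^{-m})$-packing with $k\ge0$ as large as possible. Then
$k\le e^{\Gamma(m+1)}\le e^{2\Gamma m}$. Let $A^\cup$ and $B^\cup$ be the unions
of its sets, and put
\[
E_{i,m}=A^\cup\cup\{x:P(Y\in B^\cup\mid X=x)>e^{-m}\}.
\]
Markov's inequality gives $P_X(E_{i,m})\le kp_i(1+e^m)\le2p_ie^{3\Gamma m}$.

Suppose $P_X(A),P_Y(B)\le p_i$ and $A\cap E_{i,m}=\emptyset$. Maximality of $k$
gives $P(A\times(B\setminus B^\cup))<e^{-m}p_i$. The definition of $E_{i,m}$ gives
$P(A\times B^\cup)\le e^{-m}p_i$. Thus
\begin{equation}\label{eq:outside}
P(A\times B)\le2e^{-m}p_i.
\end{equation}

Let $R_X(x)$ be the minimum of $1$ and the numbers $p_ie^{\Lambda m}$ with
$x\in E_{i,m}$. For $t<1$,
\[
P_X(R_X\le t)\le\sum_{m\ge1}\ \sum_{i:\,p_i\le te^{-\Lambda m}}2p_ie^{3\Gamma m}
\le4t\sum_{m\ge1}e^{-2\Gamma m}\le t.
\]

Now let $P_X(A),P_Y(B)\le Lp_j$, and put $A'=A\cap\{W_j^X\ge v\}$. Choose $i$ with
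$Lp_j\le p_i<2Lp_j$. Let $m$ be the largest integer with
$p_ie^{\Lambda m}<p_je^{\Lambda(v-1)}$, so that $e^{-m}\le2Le^{2-v}$. If $m\ge1$,
then $v>1$ and $R_X>p_ie^{\Lambda m}$ on $A'$. Hence $A'$ misses $E_{i,m}$, and
\eqref{eq:outside} applies to $A'$. If $m\le0$, the bound \eqref{eq:outside} holds
for $A'$ trivially. In both cases $P(A'\times B)\le8e^2L^2p_je^{-v}$. Construct
$R_Y$ symmetrically and add the two bounds. \qed

\subsection{Proof of Proposition~\ref{prop:clip}}\label{pf:clip}

We state definitions for the first view and drop the index $X$. Their analogues
for the second view are understood. Put
\[
\tau=n\lambda,\qquad\beta=20\tau u,\qquad s=\lceil4\log_2(1/u)\rceil.
\]
Since $u\le c$, both $\tau\ge1/u$ and $s$ exceed any prescribed absolute constant.
We will use $\beta2^j/n=20up_j$ and $1\le W_{j+1}\le W_j\le W_{j+1}+1$. Because
$\beta-1\ge\max\{3\Lambda,\log\tau\}$,
\begin{equation}\label{eq:prior}
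e^{-(\beta-1)W_j}\le\frac1\tau\min\Big\{1,\frac{p_j}R\Big\}^3
\le\frac1\tau\sum_{l\ge0}8^{1-l}\one\{R\le2^lp_j\},
\qquad Pe^{-(\beta-1)W_j}\le\frac{11\cdot2^j}n.
\end{equation}
Let $Z_{n+1},\dots,Z_{2n}$ be an independent ghost sample, with empirical measure
$P_n'$.

\paragraph{Regular sequences.}
The \emph{energy} of a nonnegative sequence $(a_j)_{j\ge0}$ is $\sum_jp_ja_j^2$.
Let $\D=\{2^l\lambda^{-1/2}:l\in\Z\}$. Call a sequence \emph{regular} if its terms
lie in $\D$, $a_0\ge2\lambda^{-1/2}$, $a_{j+1}\in\{a_j,a_j/2\}$, and its energy is
at most $10^7$.

A sequence $(t_j)$ of energy $E\le8\cdot10^5$ is dominated by a regular sequence
of energy at most $12(E+4)$. To see this, raise $t_0$ to at least
$2\lambda^{-1/2}$, which adds at most $4$ to the energy. Round the nonzero terms
up to $\D$, which multiplies it by at most $4$. Then take
$a_j=\max_l2^{-(j-l)_+}t_l$, which multiplies it by at most $3$.

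\paragraph{Coded sets.}
For a \emph{code} $\nu\in\Z^{2n}$, define
\[
h_\nu=\sum_i\nu_iK^+(X_i,\cdot),\qquad
|\nu|_j=\sum_{i:\,\nu_i\ne0}\big(W_j(X_i)+|\nu_i|\big).
\]
A \emph{$j$-coded set} is a set $A_j(\nu,q)=\{|h_\nu|>q\sqrt{W_j}\}$, where
$|\nu|_j\le2^{j+1}$ and $q$ is a positive integer. Since $|h_\nu|\le|\nu|_j$, such
a set is empty for $q\ge2^{j+1}$. We may therefore restrict to $q\le2^{j+1}$ when
counting.

\begin{lemma}\label{lem:code}
Let $N\in\{n,2n\}$ and $\|F\|_+\le2\lambda^{-1/2}$. There are a sequence
$(\sigma_j)$ in $\D$ of energy at most $32$ and codes $\nu^j$ supported on
$\{1,\dots,N\}$ such that, for all $j\ge0$,
\[
|\nu^j|_j\le2^{j+1},\qquad
|F-\sigma_jh_{\nu^j}|\le2\sigma_j\sqrt{W_j}\quad\text{at }X_1,\dots,X_N.
\]
\end{lemma}

\begin{proof}
Replace $F$ by its projection onto the span of $K^+(X_i,\cdot)$, $i\le N$. This
preserves its values at $X_1,\dots,X_N$. If $F=0$, take $\nu^j=0$ and
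$\sigma_j=2^{-j}\lambda^{-1/2}$. Otherwise, for $\sigma\in\D$ define
\[
\Phi_j(\sigma)=\min_{\nu\in\Z^N}
\big\{\|F-\sigma h_\nu\|_+^2+\sigma^2|\nu|_j\big\}.
\]

Let $\nu$ be a minimizer. Put $w=W_j(X_i)$ and $b=\lceil\sqrt w\rceil$. Changing
$\nu_i$ by $\pm b$ cannot decrease the objective, so
$2\sigma b|(F-\sigma h_\nu)(X_i)|\le\sigma^2(b^2+w+b)$. Hence
$|(F-\sigma h_\nu)(X_i)|\le2\sigma\sqrt w$. Using the code $2\nu$ at scale
$\sigma/2$ also gives
\begin{equation}\label{eq:halve}
\Phi_j(\sigma/2)\le\Phi_j(\sigma)-\tfrac12\sigma^2|\nu|_j.
\end{equation}

Since $\|h_\nu\|_+\le|\nu|_j$, we have
\[
\min\{\|F\|_+^2/4,\ \sigma\|F\|_+/2\}\le\Phi_j(\sigma)\le\|F\|_+^2.
\]
Rounding the coefficients of $F$ shows that $\Phi_j(\sigma)\to0$ as $\sigma\to0$.
Therefore $\Phi_j(\sigma)-2^j\sigma^2$ attains a positive maximum $\Psi_j$ on
$\D$. Denote a maximizer by $\sigma_j/2$, and let $\nu^j$ be a minimizer in the
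definition of $\Phi_j(\sigma_j)$. Maximality and \eqref{eq:halve} yield
\[
\tfrac12\sigma_j^2|\nu^j|_j\le\Phi_j(\sigma_j)-\Phi_j(\sigma_j/2)
\le\tfrac34\,2^j\sigma_j^2,
\]
so $|\nu^j|_j\le2^{j+1}$.

For $j\ge1$ we have $\Phi_{j-1}\ge\Phi_j$. Evaluating at $\sigma_j/2$ gives
$\Psi_{j-1}\ge\Psi_j+2^{j-3}\sigma_j^2$. Moreover
$\Psi_0\le\|F\|_+^2-\sigma_0^2/4$. Summing, we obtain
$\sum_j2^j\sigma_j^2\le8\|F\|_+^2\le32/\lambda$.
\end{proof}

In the setting of Lemma~\ref{lem:code}, let $(b_j)$ be a regular sequence that
dominates $(\sigma_j)$. Then $A_j^*=A_j(\nu^j,3b_j/\sigma_j)$ is $j$-coded, and on
the points $X_1,\dots,X_N$,
\begin{equation}\label{eq:sandwich}
\{|F|>5b_j\sqrt{W_j}\}\subset A_j^*\subset\{|F|>b_j\sqrt{W_j}\}.
\end{equation}

The next lemma shows that small coded rectangles contain few observations of large
weight.

\begin{lemma}\label{lem:heavy}
With probability at least $1-3e^{-\beta}$, the following holds for all $j$. If
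$A\subset\mathcal X$ and $B\subset\mathcal Y$ are $j$-coded by codes supported on
$\{1,\dots,n\}$, and $P_X(A),P_Y(B)\le8p_j$, then
\[
P_n\big[\Wb_j\one\{\Wb_j>s\}\one_{A\times B}\big]\le Cup_j.
\]
\end{lemma}

\begin{proof}
Fix $j$, arbitrary $\nu,\nu'\in\Z^n$ and positive integers $q,q'\le2^{j+1}$. Let
$A=A_j(\nu,q)$, and let $B$ be the set defined by $(\nu',q')$ in the second view.
Put $H=W_j^X\one\{W_j^X>s\}$ and
\[
\xi=\one\{P_X(A),P_Y(B)\le8p_j\}\,
\exp\Big(-\beta|\nu|_j-\beta|\nu'|_j
+\frac12\sum_{i\le n}H(X_i)\one_{A\times B}(Z_i)\Big),
\]
where $|\nu'|_j$ uses the weights $W_j^Y(Y_i)$. Let $S,S'$ be the supports of
$\nu,\nu'$. We integrate out the observations in three groups.

First condition on the observations in $S\cup S'$, which determine $A$ and $B$. If
the indicator in $\xi$ is one, then \eqref{eq:rank} gives
\[
Pe^{H\one_{A\times B}/2}\le1+Cp_j\sum_{v\ge s}e^{(v+1)/2-v}\le1+Cup_j.
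\]
The observations outside $S\cup S'$ thus contribute a factor of at most
$e^{C\beta2^j}$.

Next drop the condition on $P_Y(B)$, bound $\one_B$ by one, and condition on the
observations in $S$, which determine $A$. Suppose $P_X(A)\le8p_j$. Summing
\eqref{eq:rank} over integers $v\ge1$, with $L=\max\{8,2^l\}$, gives
\[
P\big[e^{W_j^X/2}\one_A\one\{R_Y\le2^lp_j\}\big]\le C4^lp_j.
\]
Together with \eqref{eq:prior}, this yields
$P[e^{-\beta W_j^Y}e^{H\one_A/2}]\le C2^j/n$. Each $i\in S'\setminus S$ therefore
contributes at most $e^{-\beta|\nu_i'|}C2^j/n$.

Finally drop the condition on $P_X(A)$. For $i\in S$, discard the term
$-\beta W_j^Y(Y_i)$ if it is present, and bound $\frac12H\one_{A\times B}$ by
$W_j^X$. By \eqref{eq:prior}, each such $i$ contributes at most
$e^{-\beta(|\nu_i|+|\nu_i'|)}C2^j/n$.

The sum of $e^{-\beta(|m|+|m'|)}$ over nonzero $(m,m')\in\Z^2$ is at most one.
Hence
\[
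\E\sum_{\nu,\nu',q,q'}\xi\le4^{j+1}e^{C\beta2^j}(1+C2^j/n)^n\le e^{C'\beta2^j}.
\]
By Markov's inequality, with probability at least $1-e^{-\beta2^j}$ every $\xi$ is
at most $e^{(C'+1)\beta2^j}$. For sets as in the lemma,
$|\nu|_j,|\nu'|_j\le2^{j+1}$, so
$P_n[H\one_{A\times B}]\le C\beta2^j/n\le Cup_j$. Exchange the views, add the two
bounds, and take a union bound over $j$.
\end{proof}

\paragraph{Clipping.}
Let $J(x)=\min\{j:W_j(x)\le2s\}$, which is finite. For a regular sequence $a$, let
$[F]_a(x)$ be $F(x)$ clipped to the interval with endpoints
$\pm\sqrt{2s}\,a_{J(x)}$. Let $\mathcal N_j$ consist of the functions
\[
\one_A\qquad\text{and}\qquad[3b_jh_\nu/q]_a\,\one_A\,\one\{J\le j\},
\]
where $A=A_j(\nu,q)$ is $j$-coded and $a,b$ are regular, together with their
analogues for the second view. It contains the zero function. Let $\mathcal M_j$
consist of all products $(\phi_1-\phi_2)(\phi_3-\phi_4)$ with
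$\phi_1,\dots,\phi_4\in\mathcal N_0\cup\dots\cup\mathcal N_j$.

\begin{lemma}\label{lem:swap}
With probability at least $1-3e^{-\beta}$, for all $j$ and all
$\chi\in\mathcal M_j$,
\begin{equation}\label{eq:swap}
|(P_n-P_n')\chi|\le C\sqrt{up_j\,(P_n+P_n')\chi^2}.
\end{equation}
On this event, every $j$-coded set $A$ with $P_n(A)\le p_j$ satisfies
$P_n'(A)\le3p_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:prior}, the expected number of codes with $|\nu|_j\le2^{j+1}$ is at
most
\[
e^{\beta2^{j+1}}\,\E\sum_\nu e^{-\beta|\nu|_j}
\le e^{\beta2^{j+1}}(1+11\cdot2^j/n)^{2n}.
\]
A function in $\mathcal N_j$ depends on $a,b$ only through $a_0,\dots,a_j$ and
$b_j$, which leaves at most $C4^j$ choices. By Markov's inequality,
$|\mathcal M_j|\le e^{C\beta2^j}$ for all $j$, except with probability at most
$\sum_je^{-\beta2^j}$.

Exchanging $Z_i$ and $Z_{n+i}$ changes neither the law of the double sample nor
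the families $\mathcal M_j$. Make these exchanges independently at random. For
fixed $\chi$, Hoeffding's inequality shows that $|(P_n-P_n')\chi|$ exceeds
$t\sqrt{2(P_n+P_n')\chi^2/n}$ with probability at most $2e^{-t^2/2}$. Taking
$t^2=C\beta2^j$ and a union bound proves \eqref{eq:swap}.

For the last claim, take $\chi=\one_A$ and put $y=P_n'(A)$. As $u\le c$,
\eqref{eq:swap} gives $y\le p_j+\sqrt{p_j(p_j+y)}$, so $y\le3p_j$.
\end{proof}

Call a ghost sample \emph{acceptable} if the event of Lemma~\ref{lem:swap} holds.
Call the first sample \emph{good} if the event of Lemma~\ref{lem:heavy} holds and
the ghost sample is acceptable with conditional probability at least $1/2$. The
first sample is good with probability at least $1-9e^{-\beta}\ge1-\delta$. For the
rest of the proof, fix a good first sample, $F\in\mathcal F_X$ and
$G\in\mathcal F_Y$.

\paragraph{Step 1: level sets.}
We find a regular sequence $a$ such that the sets
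\[
A_j=\Big\{|F|>a_j\sqrt{W_j^X}\Big\},\qquad
B_j=\Big\{|G|>a_j\sqrt{W_j^Y}\Big\}
\]
satisfy, for all $j$,
\begin{equation}\label{eq:levels}
\begin{gathered}
P_n(A_j),P_n(B_j)\le p_j,\qquad P_X(A_j),P_Y(B_j)\le8p_j,\\
P_n\big[\Wb_j\one\{\Wb_j>s\}\one_{A_j\times B_j}\big]\le Cup_j.
\end{gathered}
\end{equation}
We use the following case of Chernoff's bound. For a fixed set $A$,
\begin{equation}\label{eq:chernoff}
P_X(A)\ge8p_j\quad\Longrightarrow\quad\Pr(P_n'(A)\le3p_j)\le e^{-\tau2^j}.
\end{equation}

Let $\hat t_j$ be the least $t\ge0$ with $P_n(|F|>t)\le p_j$. These are values of
the decreasing rearrangement of $|F|$ under $P_n$, so their energy is at most
$2P_nF^2\le2$. Apply Lemma~\ref{lem:code} with $N=n$, and take a regular $b$ of
energy at most $456$ that dominates $\sigma$ and $\hat t$. By \eqref{eq:sandwich},
$P_n(A_j^*)\le p_j$. Hence $P_n'(A_j^*)\le3p_j$ for every acceptable ghost sample.
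The set $A_j^*$ does not depend on the ghost sample, so \eqref{eq:chernoff} forces
$P_X(A_j^*)<8p_j$.

Next let $t_j$ be the least $t\ge0$ with $P_X(|F|>t\sqrt{W_j})\le8p_j$. If
$t_j>0$, the set $Q_j=\{|F|\ge t_j\sqrt{W_j}\}$ has measure at least $8p_j$. By
\eqref{eq:chernoff}, some acceptable ghost sample has $P_n'(Q_j)>3p_j$ for all
such $j$. For this ghost sample, repeat the construction of $b$ with $N=2n$, and
call the result $b'$. Then \eqref{eq:sandwich} and Lemma~\ref{lem:swap} give
$P_n'(|F|>5b_j'\sqrt{W_j})\le3p_j$. It follows that $t_j\le5b_j'$ for all $j$.

Do the same for $G$. Let $a$ be a regular sequence that dominates $5b$ and $t$ for
both views. Its energy can be taken to be at most
$12(4\cdot25\cdot456+4)<6\cdot10^5$. The first line of \eqref{eq:levels} is
immediate. On the first sample, $A_j\times B_j\subset A_j^*\times B_j^*$ by
\eqref{eq:sandwich}, so Lemma~\ref{lem:heavy} gives the second line.

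\paragraph{Step 2: the effect of clipping.}
Set $\tF=[F]_a$ and $\tG=[G]_a$. Since $|F|\le2\lambda^{-1/2}\le a_0$, the sets
$A_j$ increase from $A_0=\emptyset$ to $\{F\ne0\}$. The same holds for $B_j$ and
$G$.

For $z=(x,y)$ with $F(x)G(y)\ne0$, let $j=j(z)$ be the first index with $x\in A_j$
or $y\in B_j$. Let $k=k(z)$ be the first index with $z\in A_k\times B_k$. Then
$1\le j\le k$, and minimality gives
\begin{equation}\label{eq:sizes}
\max\{|F|,|G|\}\le3a_j\Wb_j^{1/2},\qquad
\min\{|F|,|G|\}\le3a_k\Wb_k^{1/2}.
\end{equation}

If $\tF(x)\ne F(x)$, then $x\in A_{J(x)}$. Hence $J(x)\ge1$ and
$W^X_{J(x)}(x)>2s-1$. The same holds in the second view. On the set
$\Omega=\{FG\ne\tF\tG\}$ we therefore have
\begin{equation}\label{eq:omega}
\Wb_k+(k-j)\ge\Wb_j>2s-1.
\end{equation}
In particular, $\Wb_k>s$ or $k\ge j+s$ on $\Omega$. Note also that
$|FG-\tF\tG|\le|FG|\one_\Omega$.

For the empirical measure, \eqref{eq:levels} and \eqref{eq:sizes} give
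\[
P_n\big[\min\{F^2,G^2\}\one_\Omega\big]
\le Cu\sum_kp_ka_k^2+18s\sum_jp_ja_{j+s}^2\le C(u+s2^{-s})\le Cu.
\]
Since $P_n\max\{F^2,G^2\}\le2$, the Cauchy--Schwarz inequality yields
$P_n[|FG|\one_\Omega]\le C\sqrt u$.

For the population measure, consider the points with given indices $j$ and
$k=j+d$ and with $\lfloor\Wb_k\rfloor=v$. By \eqref{eq:levels} and
\eqref{eq:rank}, they have measure at most
\[
C\min\{p_j,\ p_ke^{-v}\}\le Cp_j^{3/4}(p_ke^{-v})^{1/4}
\le C\sqrt{p_jp_k}\;2^{-(d+v)/4}.
\]
On these points $|FG|\le9a_ja_k(d+v+1)$. By \eqref{eq:omega}, they meet $\Omega$
only if $d+v\ge s$. For each $d$, the Cauchy--Schwarz inequality gives
$\sum_ja_ja_{j+d}\sqrt{p_jp_{j+d}}\le C$. Therefore
\[
P[|FG|\one_\Omega]\le C\sum_{m\ge s}m^22^{-m/4}\le C2^{-s/8}\le C\sqrt u.
\]

Finally, suppose $\tF(x)\ne F(x)$, and now let $j$ be the first index with
$x\in A_j$. Then $W_j(x)>2s-1$. As $R\le1$, this implies $p_j<e^{-s}$ and
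$W_j(x)\le\log(e/p_j)$. Using $a_j\le Cp_j^{-1/2}$, we get
\[
P|F-\tF|\le\sum_{j:\,p_j<e^{-s}}24\,a_jp_j\sqrt{\log(e/p_j)}
\le Ce^{-s/4}\le Cu.
\]
The same holds for $G$. This proves \eqref{eq:clipa}.

\paragraph{Step 3: concentration after clipping.}
If $|\tF(x)|>\sqrt{2s}\,a_j$, then $J(x)<j$ and hence $x\in A_j$. It follows that
\[
P\tF^2\le\sum_{j\ge1}2s\,a_{j-1}^2P_X(A_j)\le Cs,
\]
and likewise $P\tG^2\le Cs$. For $\phi,\psi\in\{\tF,\tG\}$, the variance of
$P_n'(\phi\psi)$ is thus at most $Cs/(n\lambda)\le Csu$. Also, by
\eqref{eq:levels} and Chernoff's bound,
$\Pr(P_n'(A_j)>16p_j)\le e^{-8\tau2^j/3}$, and likewise for $B_j$. By Chebyshev's
inequality and a union bound, we can choose an acceptable ghost sample such that,
for all these $\phi,\psi$ and all $j$,
\begin{equation}\label{eq:ghost}
|(P_n'-P)(\phi\psi)|\le C\sqrt{su},\qquad P_n'(A_j),P_n'(B_j)\le16p_j.
\end{equation}

Apply Lemma~\ref{lem:code} with $N=2n$ to $F$ and $G$. Take a new regular sequence
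$b$ that dominates $a$ and both resulting sequences $\sigma$. With the
corresponding sets $A_j^*$, put
\[
F_j=[\sigma_jh_{\nu^j}]_a\,\one_{A_j^*}\one\{J\le j\}\in\mathcal N_j.
\]
On the double sample, $F_j$ vanishes outside $A_j$, by \eqref{eq:sandwich}. It
also satisfies $|\tF-F_j|\le5\sqrt{2s}\,b_j$ there, as we see from three cases.
\begin{itemize}
\item If $J>j$, then $F_j=0$ and $|\tF|\le\sqrt{2s}\,a_j$.
\item If $J\le j$ and the point lies in $A_j^*$, use Lemma~\ref{lem:code}, the
bound $W_j\le2s$, and the fact that clipping is $1$-Lipschitz.
\item If $J\le j$ and the point lies outside $A_j^*$, then $F_j=0$ and
$|F|\le5\sqrt{2s}\,b_j$ by \eqref{eq:sandwich}.
\end{itemize}
Thus, on the double sample, $F_0=0$ and $\tF=\sum_{j\ge1}(F_j-F_{j-1})$. The $j$th
increment is bounded by $C\sqrt s\,b_j$ and is supported on a set of
$(P_n+P_n')$-measure at most $17p_j$. The series converges absolutely because
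$b_j\le Cp_j^{-1/2}$. The same holds for $\tG$.

Let $d_j$ and $d_k'$ be the increments of $\phi$ and $\psi$. For $j\le k$, the
product $d_jd_k'$ belongs to $\mathcal M_k$. The support bound and \eqref{eq:swap}
give
\[
|(P_n-P_n')(d_jd_k')|\le Cs\,b_jb_k\min\{p_j,\sqrt{up_jp_k}\}
=Cs\,(b_j\sqrt{p_j})(b_k\sqrt{p_k})\min\{2^{-|k-j|/2},\sqrt u\}.
\]
By symmetry the last expression is a bound for all $j,k$. Summing by the
Cauchy--Schwarz inequality, we obtain
\[
|(P_n-P_n')(\phi\psi)|\le Cs\sum_{m\ge0}\min\{2^{-m/2},\sqrt u\}\le Cs^2\sqrt u.
\]
Together with \eqref{eq:ghost}, this proves \eqref{eq:clipb}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Work on the event of Proposition~\ref{prop:clip}, with $c$ small enough that
$\eps\le1$. By \eqref{eq:clipa} and \eqref{eq:clipb}, $|(P_n-P)(FG)|\le2\eps$ on
$\mathcal F_X\times\mathcal F_Y$.

Let $f\in\mathcal B_X$ and $g\in\mathcal B_Y$, and put $F=f-P_nf$ and $G=g-P_ng$.
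For a constant $t$ we have $\|f+t\|_+^2\le2\|f\|^2+2t^2$, and
$|P_nf|\le\|f\|\le\lambda^{-1/2}$. Hence $F,1\in\mathcal F_X$, and likewise
$G,1\in\mathcal F_Y$. Pairing with the constant function gives
$|PF|,|PG|\le2\eps$. Since $\Cov_n(f,g)=P_n(FG)$ and
$\Cov(f,g)=P(FG)-PF\cdot PG$, we obtain $\Delta_{n,\lambda}\le6\eps$.

The clipped functions associated with $(F,G)$ satisfy $|P\tF|,|P\tG|\le3\eps$, by
\eqref{eq:clipa}. Therefore
\begin{equation}\label{eq:transfer}
|\Cov_n(f,g)-\Cov(\tF,\tG)|\le11\eps,\qquad P\tF^2,\,P\tG^2\le1+\eps.
\end{equation}
It follows that $\hat\rho_{n,\lambda}\le\rho_1(1+\eps)+11\eps\le\rho_1+12\eps$.
\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:char}}
\label{pf:lower}

Choose $M$ large in terms of $\eta$, and then $c_\eta$ small in terms of $M$ and
$\eta$. Put $\tau=np$. Since $\log k\ge\gamma\ge1/c_\eta$, the number $k$ is as
large as we wish. Since $\gamma\ge2$, we have $\theta\ge k^{-1/2}$, and
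\eqref{eq:volume} gives $p\le k^{-1/2}$.

Keep only $\lfloor k^{1/3}\rfloor$ of the rectangles $A_l\times B_l$. Their union
has measure at most $k^{-1/6}\le1/2$. Let $N_l$ count the observations in the
$l$th rectangle, and let $h=\lceil M\tau\rceil\le\min\{2M\tau,n\}$. Then
\[
\Pr(N_l\ge h)\ge\binom nh(\theta p)^h(1-\theta p)^n
\ge\Big(\frac\theta{2M}\Big)^{2M\tau}e^{-2\tau}\ge k^{-1/4},
\]
where the last step uses $\tau\log(e/\theta)\le c_\eta\log k$. Multinomial counts
satisfy $\Pr(N_l<h\text{ for all }l)\le\prod_l\Pr(N_l<h)$ \citep{mallows}. So,
except with probability $\exp(-k^{1/12}/2)\le\eta/3$, some rectangle has count
$N=N_l\ge M\tau$. Select the first such rectangle. By Markov's inequality for the
total count, $N/n\le3k^{-1/6}/\eta\le1/M$, except with probability $\eta/3$.

Let $D$ count the observations outside the selected rectangle that have
$X_i\in A_l$ or $Y_i\in B_l$. They lie outside all the retained rectangles.
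Condition on which retained rectangle, if any, contains each observation. The
conditional mean of $D$ is at most $n\cdot2p/(1/2)=4\tau$. Hence
$D\le12\tau/\eta$, except with probability $\eta/3$.

Normalizing the functions $\one_{A_l}$ and $\one_{B_l}$ now gives
\[
\min\{\Delta_{n,p},\hat\rho_{n,p}\}\ge\frac{N-(N+D)^2/n-\tau}{N+D+\tau}.
\]
Here $\tau/N\le1/M$, $D/N\le12/(M\eta)$ and $N/n\le1/M$. The ratio is therefore at
least $1-\eta$ for $M$ large. This proves the theorem.

The upper bounds in Corollary~\ref{cor:char} follow from Theorem~\ref{thm:upper}
with $\delta=1/2$, since $\Gamma_{\lambda'}\le\Gamma_\lambda$. For the lower
bounds take $\eta=1/4$, or $\eta=(1-\rho_1)/4$ for the second event. If
$c_\eta\Gamma_\lambda<4$, use $\tau^*\ge1$. Otherwise choose a packing with
$p\ge\lambda$ and exponent $\gamma\ge\Gamma_\lambda/2\ge2$, so that $p\le1$. Take
$\lambda'=p$ and $n=\lfloor c_\eta\gamma/p\rfloor$. Then
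$1\le c_\eta\gamma/2\le np\le c_\eta\gamma$, and Theorem~\ref{thm:lower} gives
$\tau^*\ge c_\eta\Gamma_\lambda/4$. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}

Write $\lambda=\lambda_n$, and note that $n\lambda\to\infty$. We first show, for
each fixed $e\in L_0^2(P_X)$, that in probability
\begin{equation}\label{eq:vector}
(\hat\Sigma_X+\lambda I)^{-1/2}\iota_X^*e\longrightarrow U_X^*e.
\end{equation}
Both sides vanish when $e$ is orthogonal to the range of $\iota_X$.

Suppose $e=\iota_Xh$. Since $\|\hat\Sigma_X-\Sigma_X\|=O_P(n^{-1/2})$, the left
side equals $(\hat\Sigma_X+\lambda I)^{-1/2}\hat\Sigma_Xh+o_P(1)$. This tends to
$\Sigma_X^{1/2}h=U_X^*e$, because $|x/\sqrt{x+\lambda}-\sqrt x|\le\sqrt\lambda$
for $x\ge0$ and the operator square root is continuous.

For general $e$, the vector that represents $f\mapsto\Cov_n(f,e)$ is within
$O_P(n^{-1/2})$ of $\iota_X^*e$. Also $\Cov_n(f,e)\le(P_ne^2)^{1/2}$ on
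$\mathcal B_X$. So the left side of \eqref{eq:vector} has norm at most
$\|e\|_{L^2}+o_P(1)$. Linearity and approximation now prove \eqref{eq:vector} for
all $e$.

Fix $\eta>0$. By compactness, there is a finite sum
$T_0=\sum_l\langle\cdot,e_l\rangle e_l'$, with bounded centered $e_l,e_l'$, such
that $\|T-T_0\|\le\eta$. For unit vectors $v,w$, put
$f=(\hat\Sigma_X+\lambda I)^{-1/2}v$ and $g=(\hat\Sigma_Y+\lambda I)^{-1/2}w$.
Take $\delta=1/(n\lambda)$, so that $\delta\to0$ and $\eps\to0$. By
\eqref{eq:transfer}, uniformly in $v,w$,
\[
\Big|\langle\hat Vv,w\rangle-\sum_lP(\tF e_l)\,P(\tG e_l')\Big|\le2\eta+o_P(1).
\]
By \eqref{eq: clipa} and \eqref{eq:vector}, again uniformly,
\[
P(\tF e_l)=P(fe_l)+o_P(1)=\langle v,U_X^*e_l\rangle+o_P(1),
\]
and similarly in the second view. Thus $\|\hat V-U_Y^*T_0U_X\|\le2\eta+o_P(1)$,
and $\|\hat V-V\|\le3\eta+o_P(1)$. As $\eta$ is arbitrary, the theorem follows.
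\qed

\subsection{Proof of Corollary~\ref{cor:profile}}\label{pf:profile}

Sufficiency in both parts follows from Theorem~\ref{thm:cons} and part~4 of
Proposition~\ref{prop:bounds} with $N=n$. For part~2, note that $\rho_l\to0$
implies $\Theta_n(\rho)=o(\log n)$.

For necessity in part~1, suppose $n_t\lambda_{n_t}\le D\,\Theta_{n_t}(r)$ along a
subsequence, for some constant $D$. With $c_{1/2}$ from Theorem~\ref{thm:lower},
put
\[
q_t=\frac{c_{1/2}\Theta_{n_t}(r)}{3n_t},\qquad
D'=\max\Big\{1,\frac{3D}{c_{1/2}}\Big\},\qquad
\vartheta(x)=\min\Big\{r_x,\frac1{4D'}\Big\}\quad(x=1,2,\dots).
\]
For large $t$, some $l_t\le n_t$ satisfies
$\Theta_{n_t}(r)=\log l_t/\log(e/r_{l_t})$, and $l_t\to\infty$. Put
$k_t=\lfloor\sqrt{l_t}\rfloor$, so that $k_tq_t\le n_t^{-1/2}\log n_t\to0$. Thin
the subsequence so that the blocks $\{k_t+1,\dots,2k_t\}$ are disjoint and
$\sum_tk_tq_t<1$.

Let $\pi$ give mass $q_t$ to each integer in block $t$, and the remaining mass to
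$1$. Define
\[
P(x,y)=\pi(x)\vartheta(x)\one\{x=y\}
+\frac{\pi(x)(1-\vartheta(x))\,\pi(y)(1-\vartheta(y))}
{\sum_z\pi(z)(1-\vartheta(z))}.
\]
Both marginals equal $\pi$. The uncentered conditional expectation operator is
multiplication by $\vartheta$ plus a positive operator of rank one. It is compact,
and eigenvalue interlacing gives $\rho_l\le\vartheta(l)\le r_l$. Use the kernel
$\one\{x=x'\}$ in both views. Then $\|V\|\le\rho_1\le1/(4D')$.

For large $t$ we have $2k_t\le l_t$ and $r_{l_t}\le1/(4D')$. The singletons in
block $t$ then form a $(k_t,q_t,r_{l_t})$-packing with exponent at least
$\Theta_{n_t}(r)/3$, and $n_tq_t\ge1$. Theorem~\ref{thm:lower} gives
$\hat\rho_{n_t,q_t}\ge1/2$ with probability at least $1/2$. Since
$\lambda_{n_t}\le D'q_t$, on this event
\[
\|\hat V\|=\hat\rho_{n_t,\lambda_{n_t}}\ge\hat\rho_{n_t,q_t}/D'\ge1/(2D').
\]
Hence kernel CCA is inconsistent.

For necessity in part~2, suppose $n_t\lambda_{n_t}/\log n_t\to0$ along a
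subsequence. Then
\[
\omega_t=\frac{\log n_t}{\max\{n_t\lambda_{n_t},\sqrt{\log n_t}\}}\to\infty.
\]
Thin the subsequence so that $\omega_t$ is increasing and at least one. Put
$r_l=e^{1-\omega_t}$ for $n_{t-1}<l\le n_t$, where $n_0=0$. Then $r_l$ decreases to
zero and $\Theta_{n_t}(r)\ge\max\{n_t\lambda_{n_t},\sqrt{\log n_t}\}$. Part~1 now
provides a distribution with compact $T$ for which consistency fails. \qed

\end{document}
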